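# Variance estimates with and without coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Devroye inequality, like the exponential inequality, forces a finite valued stationary field to be Bernoulli. On every countable group containing the finitely supported permutations of $\mathbf N$, amenable ones included, we construct binary fields which satisfy a Poincaré inequality and moment estimates arbitrarily close to the Gaussian ones, but are not factors of an i.i.d. field. On $\mathbf Z$ and on locally finite groups, we prove that the Devroye inequality does imply the Bernoulli property if the excess entropy in volume $n$ is $o(\sqrt n)$. On the dyadic group the exponent $1/2$ is optimal. We do not settle the case of $\mathbf Z$ without the entropy condition.

**Keywords:** Devroye inequality, Poincaré inequality, coupling, Bernoulli property.

**Mathematical subject classification:** 60E15, 37A35, 60G60.

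## 1 Introduction

Concentration inequalities for dependent variables are often obtained from a coupling. In [11], Collet deduces a variance estimate and an exponential estimate for all componentwise Lipschitz observables from moments of a coupling time. It is natural to ask whether, conversely, such estimates can only hold when some coupling succeeds. A very weak notion of success is that of Ornstein: the laws obtained from two typical conditionings can be coupled with a vanishing proportion of disagreements. This property characterizes the Bernoulli processes.

For the exponential estimate the converse is known. The variance estimate holds much more widely, as two examples show. The first is the plus phase of the Ising model at low temperature [5]. The second is an aperiodic renewal process whose waiting time has a polynomial tail of large exponent [9]. In both cases the variance estimate holds and the exponential estimate fails. Both are nevertheless Bernoulli (see [2] for the first). We will see that the variance estimate can also hold for a reason unrelated to coupling.

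Throughout, $G$ is a countably infinite group and $X=(X_g)_{g\in G}$ is a random field with values in a finite set. It is stationary if its law is invariant under left translations. A function is local if it depends on finitely many coordinates. A binary field takes its values in $\mathbf F_2=\{0,1\}$, and $1_Q$ denotes the indicator of a set $Q$ of sites.

**Definition 1.1.** *For a local function $K$, we denote by $\mathrm{Lip}_g(K)$ the largest change of $K$ caused by modifying the coordinate $g$. We call $K$ 1-Lipschitz if all these numbers are at most one. In the binary case we also set*

$$\nabla_gK(x)=K(x+1_{\{g\}})-K(x),\qquad |\nabla K|^2=\sum_g(\nabla_gK)^2 .$$

**Definition 1.2.** *Write $\mathcal K=K(X)$. The field $X$ satisfies the Devroye inequality, respectively the exponential inequality, if for some constant $C$ and all local $K$*

$$\mathbf{Var}(\mathcal K)\le C\sum_g\mathrm{Lip}_g(K)^2,\qquad\text{respectively}\qquad \mathbf E\,e^{\mathcal K-\mathbf E\mathcal K}\le e^{C\sum_g\mathrm{Lip}_g(K)^2}.$$

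*A binary field satisfies the Poincaré inequality if $\mathbf{Var}(\mathcal K)\le C\,\mathbf E|\nabla K|^2(X)$ for all local $K$.*

**Definition 1.3.** *A stationary field is Bernoulli if it is a factor of an i.i.d. field $(U_g)$, that is, if it has the law of $\big(\Phi((U_{gh})_{h\in G})\big)_{g\in G}$ for some measurable $\Phi$.*

A few comments are in order.

i) The Poincaré inequality implies the Devroye inequality. If the single site conditional probabilities are bounded away from zero, it says that the heat bath dynamics of all finite marginals have a uniform spectral gap.

ii) The exponential inequality is equivalent (see [4]) to the existence of $C'$ such that, for all $p\ge2$ and all local $K$,

$$\|\mathcal K-\mathbf E\mathcal K\|_p\le C'\sqrt p\,\Big(\sum_g\mathrm{Lip}_g(K)^2\Big)^{1/2}. \tag{1}$$

iii) Independent variables, with values in any space, satisfy the exponential inequality with $C=1/8$. This is McDiarmid's inequality [4]. Moreover, if the exponential inequality holds and $K_1,\dots,K_N$ are 1-Lipschitz functions of $n$ coordinates, Jensen's inequality gives

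$$\mathbf E\max_i\,(\mathbf E\mathcal K_i-\mathcal K_i)\le 2\sqrt{Cn\ln N}. \tag{2}$$

iv) Let $W(\mu,\nu)$ be the least expected number of disagreements in a coupling of two laws on the same finite product. It equals the maximum of $\mu(K)-\nu(K)$ over 1-Lipschitz $K$. Write $\mathcal L$ for a law. By Ornstein's theory [17], [19], a finite valued stationary process on $\mathbf Z$ is Bernoulli if and only if it is very weak Bernoulli, which means

$$\liminf_{n\to\infty}\ \frac1n\,\mathbf E\,W\big(\mathcal L(X_1^n\mid X_{-\infty}^0),\mathcal L(X_1^n)\big)=0. \tag{3}$$

Our main result is Theorem 4.1. Suppose that $G$ contains the group $S_\infty$ of finitely supported permutations of $\mathbf N$. One may take $S_\infty$ itself, or the finitely generated amenable group generated by the shift of $\mathbf Z$ and the transposition $(0\ 1)$. For any function $\omega\ge1$ increasing to infinity, however slowly, we construct a stationary binary field which is not Bernoulli and satisfies

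$$\|\mathcal K-\mathbf E\mathcal K\|_p\le C\sqrt p\;\omega(p)\,\big\||\nabla K|(X)\big\|_p\qquad(p\ge2). \tag{4}$$

On such groups neither the Devroye inequality nor a spectral gap implies the Bernoulli property. On $S_\infty$, estimate (4) implies this property exactly when $\omega$ is bounded.

We also show that the variance estimate does provide a coupling when the conditioning carries little information. On $\mathbf Z$ and on locally finite groups, it implies the Bernoulli property if the excess entropy in volume $n$ is $o(\sqrt n)$ (Theorem 2.2). On the dyadic group $\bigoplus_{\mathbf N}\mathbf Z/2$, a bound $n^{1/2+o(1)}$ is not enough (Theorem 4.2).

Our counterexamples use finite subgroups of unbounded order. On $\mathbf Z$ they only give a process for which the Devroye inequality holds conditionally on an environment (Theorem 4.3). We do not know whether the Devroye inequality alone implies the Bernoulli property on $\mathbf Z$ or $\mathbf Z^d$. The construction cannot be carried over directly, because Haar measure for an algebraic $\mathbf Z^d$ action with completely positive entropy is Bernoulli [18].

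The closest earlier results concern the exponential inequality. Marton and Shields [14] related the blowing-up property to the Bernoulli property. Chazottes, Gallo and Takahashi [7] deduced that the exponential inequality implies the Bernoulli property for finite valued fields on $\mathbf Z^d$. See [3] and [6] for its relation with transport and couplings.

Weaker estimates have mostly been studied in the direct sense. Moment inequalities were obtained by coupling in [5] and [9], and for Young towers in [8]. A Poincaré inequality was obtained by coupling in [10].

We borrow an observation of Khot and Naor [13]: a function on the cube which is invariant under a code of large dual distance has no nonconstant Fourier terms of low degree. We use it at infinitely many scales, the randomness of each scale serving as the code for the later ones. Estimates in $L^p$ for functions without low degree terms go back to P.-A. Meyer and were developed in [15]. We prove the version we need by the method of Aida and Stroock [1]. Parity conditions on direct sums of finite groups were used for another purpose by Meyerovitch [16]. Our obstruction to the Bernoulli property is of the blowing-up type found in [14] and [19].

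Section 2 derives a coupling from the variance estimate. Section 3 introduces a family of fields and proves the estimates for them. In the last section we choose the parameters and obtain the examples.

## 2 From the variance to a coupling

Entropy $H$ and mutual information $I$ are measured in bits, and $\log$ has base two. If $\xi'$ is a copy of $\xi$ independent of $X$, the variational formula for relative entropy gives

$$\mathbf E\,\varphi(X,\xi)\le I(X;\xi)+\log\mathbf E\,2^{\varphi(X,\xi')}. \tag{5}$$

**Theorem 2.1.** *Let $X$ take values in a finite product of finite sets, and assume that $\mathbf{Var}\,K(X)\le\sigma^2$ for every 1-Lipschitz $K$, with $\sigma>0$. Then for any random variable $\xi$,*

$$\mathbf E\,W\big(\mathcal L(X\mid\xi),\mathcal L(X)\big)\le 25\,\sigma\,\big(I(X;\xi)+1\big).$$

**Proof.** For two 1-Lipschitz functions, the identity $2\max(a,b)=a+b+|a-b|$ gives

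$$\mathbf E\max(\mathcal K,\mathcal K')\le\max(\mathbf E\mathcal K,\mathbf E\mathcal K')+\sigma .$$

The maximum is again 1-Lipschitz, so we may iterate. Hence the maximum of at most $2^j$ centred 1-Lipschitz functions has expectation at most $j\sigma$.

By duality, the quantity to be estimated is $\mathbf E\,K_\xi(X)$, where each $K_\xi$ is 1-Lipschitz and centred for $\mathcal L(X)$. We choose $K_\xi$ measurably among the finitely many extreme points of the set of such functions.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of $X$, and put

$$m_j(x)=\mathbf E\max\big(0,K_{\xi_1}(x),\dots,K_{\xi_{2^j}}(x)\big).$$

This function is 1-Lipschitz, and $\mathbf E\,m_j(X)\le(j+1)\sigma$.

Let $u(x,t)=\mathbf P(K_{\xi_1}(x)\ge t)$. If $u(x,t)\ge2^{-j}$, then with probability at least $1/2$ one of $2^j$ trials reaches $t$. Therefore $t\le2m_j(x)$. Put $v=u(X,K_\xi(X))$, which is almost surely positive, and let $J$ be the least $j\in\{1,2,4,8,\dots\}$ with $v\ge2^{-j}$. We have

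$$K_\xi(X)\le2m_J(X),\qquad J\le1+2\log(1/v).$$

For fixed $x$, the variable $u(x,K_{\xi'}(x))$ is at most $s$ with probability at most $s$. Its power $-1/2$ thus has expectation at most $2$. By (5), $\mathbf E\log(1/v)\le2I+2$, where $I=I(X;\xi)$. Hence $\mathbf EJ\le4I+5$.

Finally,

$$m_J(X)\le2(J+1)\sigma+\sum_{j\in\{1,2,4,\dots\}}\big(m_j(X)-\mathbf E\,m_j(X)-(j+1)\sigma\big)_+ .$$

Since $(z-a)_+\le z^2/(4a)$ for $a>0$, the sum has expectation at most $\sigma/2$. We obtain $\mathbf E\,K_\xi(X)\le(16I+25)\sigma$. $\square$

If $G=\mathbf Z$, let $F_n=\{1,\dots,n\}$. If $G$ is locally finite, let $(F_n)$ be an increasing sequence of finite subgroups with union $G$. The entropy and the excess entropy of a stationary field are

$$h=\lim_n\frac{H(X_{F_n})}{|F_n|},\qquad e_n=H(X_{F_n})-h|F_n|\ \ge0 .$$

**Theorem 2.2.** *Let $G$ be $\mathbf Z$ or a locally finite group, and let $X$ be a finite valued stationary field. Then $X$ is Bernoulli in each of the following cases.*

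a) *$X$ satisfies the Devroye inequality and $\liminf_n e_n/\sqrt{|F_n|}=0$.*

b) *$X$ satisfies the exponential inequality.*

Case b) is known for $\mathbf Z$. We include it because we need it for $S_\infty$.

**Proof.** In both cases we have, for every $\xi$,

$$\mathbf E\,W\big(\mathcal L(X_{F_n}\mid\xi),\mathcal L(X_{F_n})\big)\le\psi_n\big(I(X_{F_n};\xi)\big)$$

with $\psi_n$ concave and increasing. In case a), Theorem 2.1 gives $\psi_n(I)=25\sqrt{C|F_n|}\,(I+1)$. In case b), we apply (5) to $\lambda K_\xi$ and optimize in $\lambda$, which gives $\psi_n(I)=2\sqrt{C|F_n|I}$.

In both cases $\epsilon_n=\psi_n(e_n)/|F_n|$ tends to zero along a subsequence. For $G=\mathbf Z$ we have $I(X_1^n;X_{-\infty}^0)=e_n$, and (3) follows.

Let now $G$ be locally finite. Passing to a subsequence, we assume $\sum_n\epsilon_n<\infty$. Let $\nu_n$ be the law under which the left cosets of $F_n$ are independent, each with the same marginal as $X$.

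Enumerate the cosets $c_1,\dots,c_m$ of $F_n$ in $F_{n+1}$. Then

$$\sum_{i=1}^m I\big(X_{c_i};X_{c_1},\dots,X_{c_{i-1}}\big)=mH(X_{F_n})-H(X_{F_{n+1}})\le m\,e_n .$$

For $i=1,\dots,m$ in turn, couple optimally the conditional law of $X_{c_i}$ given the preceding blocks with its unconditional law. By concavity of $\psi_n$, this produces a coupling $\pi_n$ of the restrictions of $\nu_n$ and $\nu_{n+1}$ to $F_{n+1}$, with at most $\epsilon_n|F_{n+1}|$ disagreements on average.

Attach to each site a sequence of independent uniform variables. We construct factors $X^{(n)}$ of this i.i.d. field, using fresh variables at each step. At step $n$, the site with the smallest fresh label in a coset of $F_n$ is taken as its origin, and this identifies the coset with $F_n$. Another fresh variable at the origin is used for sampling.

We sample $X^{(1)}$ from $\mathcal L(X_{F_1})$ on each coset of $F_1$. We sample $X^{(n+1)}$ on each coset of $F_{n+1}$ from the conditional law under $\pi_n$, given $X^{(n)}$ on that coset. The origins are uniform and independent of the earlier steps. Thus $X^{(n)}$ has law $\nu_n$, and $\mathbf P(X^{(n+1)}_g\ne X^{(n)}_g)\le\epsilon_n$.

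By the Borel–Cantelli lemma, $X^{(n)}$ converges almost surely. The limit is a factor of the i.i.d. field and has the law of $X$. $\square$

## 3 A Fourier argument

We begin with an estimate for the uniform measure on a finite cube. The Fourier characters are $\chi_Q(x)=(-1)^{\sum_{i\in Q}x_i}$, and the degree of $\chi_Q$ is $|Q|$. We abbreviate $\||\nabla f|\|_p$ to $\|\nabla f\|_p$.

**Lemma 3.1.** *Suppose that all Fourier terms of $f$ have degree at least $D\ge1$. Then for $p\ge2$,*

$$\|f\|_2^2\le\frac{\|\nabla f\|_2^2}{4D},\qquad \|f\|_p^2\le\frac p2\min\Big(1,\frac p{\ln D}\Big)\|\nabla f\|_p^2 ,$$

*where the minimum is $1$ if $D=1$.*

**Proof.** The first bound follows from $\|\nabla f\|_2^2=4\sum_Q|Q|\hat f(Q)^2$.

For the second, assume $f\neq0$. We use Gross's inequality $\mathrm{Ent}(u^2)\le\frac12\mathbf E|\nabla u|^2$, where $\mathrm{Ent}(v)=\mathbf E(v\ln v)-\mathbf Ev\ln\mathbf Ev$ [12]. Take $u=|f|^{q/2}$ with $q\ge2$. Estimating each difference at the end point where $|f|$ is larger, and then using Hölder's inequality, we get

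$$\mathrm{Ent}(|f|^q)\le\frac{q^2}4\mathbf E\big(|f|^{q-2}|\nabla f|^2\big)\le\frac{q^2}4\|f\|_q^{q-2}\|\nabla f\|_q^2. \tag{6}$$

Consequently

$$\frac d{dq}\|f\|_q^2=\frac2{q^2}\|f\|_q^{2-q}\,\mathrm{Ent}(|f|^q)\le\frac12\|\nabla f\|_q^2 .$$

Integrating from $2$ to $p$ and using the first bound gives $\|f\|_p^2\le\frac p2\|\nabla f\|_p^2$.

Let now $D>1$. If $\|f\|_p\le D^{1/4}\|f\|_2$, then $\|f\|_p^2\le\|\nabla f\|_p^2/(4\sqrt D)$, which is enough. Otherwise $p>2$, and convexity of $\phi(q)=\ln\mathbf E|f|^q$ gives

$$\frac{\mathrm{Ent}(|f|^p)}{\|f\|_p^p}=p\phi'(p)-\phi(p)\ge\frac{2p}{p-2}\ln\frac{\|f\|_p}{\|f\|_2}\ge\frac{\ln D}2 .$$

Together with (6), this yields $\|f\|_p^2\le\frac{p^2}{2\ln D}\|\nabla f\|_p^2$. $\square$

We now describe the fields. Let $A_k$ and $B_k$ be finite groups with $|B_k|\ge2$, and assume that $G$ contains

$$\Gamma=\bigoplus_{k\ge1}(A_k\times B_k).$$

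Choose representatives $t$ of the left cosets of $\Gamma$, including the identity. Each site then has coordinates $(t;a_1,b_1,a_2,b_2,\dots)$. From now on, $F_n$ is the subgroup $\prod_{k\le n}(A_k\times B_k)$.

For each $k$, let $\mathcal S_k$ be a family of subsets covering $A_k$. We assume that there are numbers $r_k$, $w_k$, $d_k$ and $M_k\ge1$ with the following properties.

(H1) The span over $\mathbf F_2$ of the $1_S$, $S\in\mathcal S_k$, is invariant under left translations and has dimension at most $r_k|A_k|$.

(H2) Each $S\in\mathcal S_k$ has at most $w_k$ points, and each point lies in at most $d_k$ members of $\mathcal S_k$.

(H3) A nonempty subset of $A_k$ which meets every $S\in\mathcal S_k$ in an even number of points has at least $M_k$ points.

A *cell of level $k$* is a set of sites obtained as follows. The coordinate $a_k$ ranges over some $S\in\mathcal S_k$, the coordinates $b_1,\dots,b_{k-1}$ range over all their values, and all other coordinates are frozen. Put

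$$\ell_k=w_k|B_1|\cdots|B_{k-1}|,\qquad D_k=M_1\cdots M_{k-1},$$

empty products being $1$. A cell of level $k$ has at most $\ell_k$ sites, and each site lies in at most $d_k$ such cells.

Let $\Omega$ be the closed subgroup of $\mathbf F_2^G$ generated by the indicators of all cells. By (H1) it is invariant under left translations. Let $Y$ be distributed according to the Haar measure of $\Omega$. Let $\eta$ be an independent i.i.d. binary field with $\mathbf P(\eta_g=1)=1/4$, and set

$$X=Y+\eta\pmod 2 .$$

Both $Y$ and $X$ are stationary.

The marginals of $Y$ are easy to describe. A cell of level $k\le n$ is either contained in a given coset $tF_n$ or disjoint from it. A cell of level $k>n$ which meets $tF_n$ does so in a *fibre*, namely a set in which $a_1,\dots,a_n$ are frozen and $b_1,\dots,b_n$ are free. Every fibre arises in this way from a cell of level $n+1$. Hence $Y_{F_n}$ is uniform on the span of the fibres and of the cells of level at most $n$ contained in $F_n$.

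Flipping a cell of level $k$ can change a 1-Lipschitz function by $\ell_k$, which is unbounded in $k$. The next lemma provides the compensation.

**Lemma 3.2.** *Let $Q$ be a finite set of sites which meets every cell of level less than $k$ evenly, and some cell of level $k$ oddly. Then $Q$ meets at least $D_k$ cells of level $k$ oddly.*

**Proof.** Start from a cell of level $k$ which $Q$ meets oddly. For $a\in A_1\times\dots\times A_{k-1}$, let $c(a)$ be the cell obtained by resetting its frozen coordinates $a_1,\dots,a_{k-1}$ to $a$. These cells are disjoint. Let $O$ be the nonempty set of $a$ such that $|Q\cap c(a)|$ is odd.

Fix $i<k$ and $S\in\mathcal S_i$. Let $a_i$ run over $S$, with the other coordinates of $a$ fixed. The union of the corresponding $c(a)$ is a product set in which $a_i$ ranges over $S$ and $b_1,\dots,b_{i-1}$ are free. It is therefore a disjoint union of cells of level $i$, and $Q$ meets it evenly.

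By (H3), every line in direction $i$ which meets $O$ contains at least $M_i$ points of $O$. In particular, at least $M_{k-1}$ of the sections of $O$ with $a_{k-1}$ fixed are nonempty. Each section has the same property in the remaining directions. By induction, $|O|\ge M_1\cdots M_{k-1}$. $\square$

**Theorem 3.3.** *Assume (H1)–(H3), and put $L_k=(d_k\ell_k3^{\ell_k})^{1/2}$. For every local function $K$,*

$$\mathbf{Var}\,K(Y)\le\Big(\sum_{k\ge1}\frac{d_k\ell_k}{4D_k}\Big)\sum_g\mathrm{Lip}_g(K)^2, \tag{7}$$

*and for every $p\ge2$,*

$$\|K(X)-\mathbf EK(X)\|_p\le\sqrt p\,\Big(1+\sum_{k\ge1}L_k\min\Big(1,\frac p{\ln D_k}\Big)^{1/2}\Big)\big\||\nabla K|(X)\big\|_p. \tag{8}$$

**Proof.** We first estimate $f(Y)$ for an arbitrary local function $f$. For a cell $c$ write $\nabla_cf(y)=f(y+1_c)-f(y)$, and let

$$(\Delta_kf)^2=\sum_{c\text{ of level }k}(\nabla_cf)^2 .$$

Choose $n$ and a finite set $T$ of representatives such that $f$ depends only on the sites in $TF_n$. Put $\Lambda=TF_{n+1}$. For $k\le n+1$, let $\Omega_k\subset\mathbf F_2^\Lambda$ be the span of the cells of level $k$ contained in $\Lambda$. By the description of the marginals, we may assume that $Y$ is uniform on $\Omega_1+\dots+\Omega_{n+1}$, since this does not change its law on $TF_n$.

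Let $P_k$ be the operator of averaging over translations by $\Omega_k$, acting on functions on $\mathbf F_2^\Lambda$. Define

$$f_k=P_1\cdots P_{k-1}(1-P_k)f .$$

The $P_k$ induce commuting orthogonal projections in the $L^2$ space of $Y$. Therefore

$$f(Y)-\mathbf Ef(Y)=\sum_{k=1}^{n+1}f_k(Y),$$

and the terms are orthogonal.

The operator $P_k$ fixes $\chi_Q$ if $Q$ meets all cells of level $k$ evenly, and annihilates it otherwise. So every character $\chi_Q$ occurring in $f_k$ satisfies the hypothesis of Lemma 3.2. For fixed $y$, consider the function

$$\zeta\longmapsto f_k\Big(y+\sum_c\zeta_c1_c\Big)$$

on the cube indexed by the cells of level $k$ in $\Lambda$. This substitution turns $\chi_Q$ into $\pm\prod(-1)^{\zeta_c}$, the product being over the cells which $Q$ meets oddly. Hence all Fourier terms of this function have degree at least $D_k$, and Lemma 3.1 applies.

We then average over $y$, using the invariance of the law of $Y$ under $\Omega_k$. Since $\nabla_cP_k=0$ for $c$ of level $k$, we have $\nabla_cf_k=P_1\cdots P_{k-1}\nabla_cf$. By convexity, $\|\Delta_kf_k(Y)\|_p\le\|\Delta_kf(Y)\|_p$. Summing over $k$, we obtain

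$$\mathbf{Var}\,f(Y)\le\sum_k\frac{\|\Delta_kf(Y)\|_2^2}{4D_k}, \tag{9}$$

$$\|f(Y)-\mathbf Ef(Y)\|_p\le\sqrt p\,\sum_k\min\Big(1,\frac p{\ln D_k}\Big)^{1/2}\|\Delta_kf(Y)\|_p. \tag{10}$$

The Schwarz inequality gives $(\Delta_kK)^2\le d_k\ell_k\sum_g\mathrm{Lip}_g(K)^2$. Thus (7) follows from (9).

To prove (8), take $f(y)=\mathbf E\,K(y+\eta)$. Write $\eta_g=\alpha_g\alpha'_g$ with independent fair bits. For fixed $y$, the function $K(y+\eta)-f(y)$ of $(\alpha,\alpha')$ is centred, and its squared gradient is at most $2|\nabla K|^2(y+\eta)$. Lemma 3.1 with $D=1$ gives

$$\|K(X)-f(Y)\|_p\le\sqrt p\,\big\||\nabla K|(X)\big\|_p. \tag{11}$$

Next, flip the sites of a cell $c$ of level $k$ one at a time. For $Q\subset c$, the law of $\eta+1_Q$ has density at most $3^{\ell_k}$ with respect to the law of $\eta$. By the Schwarz inequality,

$$(\nabla_cf(y))^2\le\ell_k3^{\ell_k}\sum_{g\in c}\mathbf E\,(\nabla_gK(y+\eta))^2 .$$

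Summing over $c$ gives $(\Delta_kf(y))^2\le L_k^2\,\mathbf E|\nabla K|^2(y+\eta)$. Since $p\ge2$, Jensen's inequality yields

$$\|\Delta_kf(Y)\|_p\le L_k\big\||\nabla K|(X)\big\|_p .$$

Inserting this in (10) and adding (11) proves (8). $\square$

We now show that these fields stay far from every field satisfying the exponential inequality.

**Theorem 3.4.** *Assume (H1)–(H3) and $\sum_kr_k\le1/32$. Let $X'$ be a binary field on $F_n$ which satisfies the exponential inequality with constant $C$. Then under any coupling,*

$$\frac1{|F_n|}\sum_{g\in F_n}\mathbf P(X_g\ne X'_g)\ge\frac1{16}-\sqrt{C2^{-n}}, \tag{12}$$

*and the same holds with $Y$ in place of $X$. Neither $X$ nor $Y$ is Bernoulli, although both have a trivial tail sigma algebra.*

**Proof.** We treat $X$. For $Y$, put $\eta=0$ throughout.

Write $F_n=A\times B$, with $A=A_1\times\dots\times A_n$ and $B=B_1\times\dots\times B_n$. For $b\in B$, call $x^b=x(\cdot,b)\in\mathbf F_2^A$ a *slice* of $x$. Let $V\subset\mathbf F_2^A$ be spanned by the sets in which one coordinate $a_k$ ranges over a member of $\mathcal S_k$ and the others are frozen. By (H1), $\dim V\le|A|/32$.

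Every slice of a cell of level at most $n$ belongs to $V$, and all slices of a fibre are equal. Hence all slices of $Y$ lie in a single coset of $V$. Since the law of $Y_{F_n}$ is invariant under adding any fibre, each slice of $Y$, and so each slice of $X$, is uniform on $\mathbf F_2^A$.

If $Z$ is uniform on $\mathbf F_2^A$, its Hamming distance to a fixed point has mean $|A|/2$. By (2) with $C=1/8$,

$$\mathbf E\,\mathrm{dist}(Z,V)\ge\frac{|A|}2-\sqrt{\frac{|A|\ln|V|}2}\ge\frac38|A|. \tag{13}$$

For $z\in\mathbf F_2^A$, consider the 1-Lipschitz function

$$K_z(x)=\sum_{b\in B}\mathrm{dist}(x^b,z+V).$$

By (13), $\mathbf E\,K_z(X)\ge\frac38|F_n|$ for every fixed $z$. On the other hand, taking for $z$ a slice of $Y$ shows that $\min_zK_z(X)\le\sum_{g\in F_n}\eta_g$, and this sum has mean at most $|F_n|/4$. Therefore

$$\mathbf E\max_z\big(\mathbf E\,K_z(X)-K_z(X)\big)\ge\frac{|F_n|}8 .$$

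Let $\delta$ be the left hand side of (12). Replacing $X$ by $X'$ changes the last expectation by at most $2\delta|F_n|$. There are $2^{|A|}$ values of $z$, so (2) gives

$$\frac{|F_n|}8\le2\delta|F_n|+2\sqrt{C|F_n||A|}.$$

As $|B|\ge2^n$, this proves (12).

Suppose that $X$ is a factor of an i.i.d. field $U$. We can approximate the factor map by one depending on a finite set $R$ of coordinates. This gives a binary field $X'$, with $X'_g$ a function of $U_{gR}$, such that $\mathbf P(X_g\ne X'_g)\le1/32$ for all $g$.

Changing $U_h$ changes $K(X')$ by at most $\sum_{g\in hR^{-1}}\mathrm{Lip}_g(K)$. By McDiarmid's inequality, $X'$ satisfies the exponential inequality with $C=|R|^2/8$. This contradicts (12) for large $n$.

Finally, let $\Psi$ be the indicator of a tail event, so that it is unchanged when finitely many coordinates are modified. By Kolmogorov's zero-one law, for each $y$ the variable $\Psi(y+\eta)$ is almost surely equal to its mean $\psi(y)$. The function $\psi$ is invariant under adding any cell. The cells generate a dense subgroup of $\Omega$, and translations act continuously on $L^2(\Omega)$. Hence $\psi$ is almost surely constant. $\square$

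## 4 Examples and applications

The constants $L_k$ in (8) do not involve the numbers $M_k$. We exploit this by making $M_k$ very large while $r_k$, $w_k$ and $d_k$ stay fixed. The families we use are the parity checks of the classical cycle codes of graphs of large girth.

**Theorem 4.1.** *Let $G$ be a countable group containing $S_\infty$, and let $\omega:[2,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a stationary binary field $X$ on $G$ with the following properties.*

a) *Estimate (4) holds for all local $K$ and all $p\ge2$, with an absolute constant $C$. In particular $X$ satisfies the Poincaré and Devroye inequalities.*

b) *The tail sigma algebra is trivial, and the conditional probability that $X_g=1$, given all other coordinates, lies in $[1/4,3/4]$.*

c) *$X$ is not Bernoulli.*

*Conversely, if $G=S_\infty$ and $\omega$ is bounded, every stationary binary field satisfying (4) is Bernoulli.*

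**Proof.** Fix integers $w\ge2$ and $M\ge2$. The free product of two cyclic groups of order $w$ is residually finite. It therefore has a finite quotient $A$ in which no reduced word with between $1$ and $M$ syllables is trivial. Let $H'$ and $H''$ be the images of the two factors, and let $\mathcal S$ consist of their left cosets.

Conditions (H1) and (H2) hold with $r=2/w$ and $d=2$. To check (H3), let $Q$ be nonempty and meet every coset evenly. Starting from $u_0\in Q$, we can choose $u_1\ne u_0$ in $Q\cap u_0H'$, then $u_2\ne u_1$ in $Q\cap u_1H''$, and so on alternately. For $i<j$, the element $u_i^{-1}u_j$ is the image of a reduced word with $j-i$ syllables. Hence $u_0,\dots,u_M$ are distinct, and $|Q|\ge M$.

We take $B_k=\mathbf Z/2$, $w_k=2^{k+6}$ and $d_k=2$, so that $\sum_kr_k=1/32$. This fixes all the $L_k$. Next choose an increasing sequence $p_k\to\infty$ with

$$\omega(p_k)\ge L_1+\dots+L_k .$$

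Then choose integers $M_k$ such that $\ln M_{k-1}\ge4^kL_k^2p_k$ for $k\ge2$. Let $A_k$ and $\mathcal S_k$ be as above, with parameters $w_k$ and $M_k$. Letting the summands of $\Gamma$ act on disjoint finite sets embeds $\Gamma$ in $S_\infty$, and hence in $G$.

Fix $p\ge2$ and consider the series in (8). The terms with $p_k<p$ add up to at most $\omega(p)$. The first term is at most $L_1$. Every other term is at most

$$L_k\sqrt{p_k/\ln M_{k-1}}\le2^{-k}.$$

This proves a), with $C=L_1+3$.

Given $Y$ and the noise at all sites other than $g$, the probability that $X_g=1$ is $1/4$ or $3/4$. This gives the bound in b). Tail triviality and c) follow from Theorem 3.4.

If $\omega$ is bounded, (4) implies (1), and the last assertion follows from Theorem 2.2 b). $\square$

We turn to the condition on the excess entropy. We identify the dyadic group $\mathbf D=\bigoplus_{\mathbf N}\mathbf Z/2$ with the nonnegative integers, the operation $\oplus$ being binary addition without carry. A field on $\mathbf D$ is then a sequence $(Y_j)_{j\ge0}$. The intervals $[0,N)$ with $N$ a power of two are subgroups.

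**Theorem 4.2.** *Every countable group containing $\mathbf D$, for instance the lamplighter group, carries a stationary binary field $Y$ with trivial tail which satisfies the Devroye inequality and is not Bernoulli. For $G=\mathbf D$ we can require in addition the following.*

a) *As $N\to\infty$ along the powers of two, $H(Y_0^{N-1})-hN\le N^{1/2+o(1)}$.*

b) *If $Y'$ is an independent copy of $Y$, then for infinitely many $N$,*

$$\mathbf E\,W\Big(\mathcal L\big(Y_0^{N-1}\mid Y_N^\infty\big),\ \mathcal L\big((Y')_0^{N-1}\mid (Y')_N^\infty\big)\Big)\ge\frac38N .$$

**Proof.** Put

$$s_k=k^2+k+10,\qquad M_k=2^{k^2},\qquad B_k=(\mathbf Z/2)^{\max(1,\,k^2-5k)} .$$

Let $A_k$ be the additive group of the field with $2^{s_k}$ elements. Then $\Gamma$ is isomorphic to $\mathbf D$.

Consider the functions $a\mapsto\mathrm{Tr}\,P(a)$, where $P$ is a polynomial of degree less than $M_k$ over this field and $\mathrm{Tr}$ is the trace to $\mathbf F_2$. They form a translation invariant space of dimension at most $s_kM_k$ (the dual of an extended BCH code). Let $\mathcal S_k$ consist of the supports of the elements of a basis. These cover $A_k$, since the space contains the constants.

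Conditions (H1) and (H2) hold with $w_k=d_k=2^{s_k}$ and $r_k=s_k2^{-k-10}$. Thus $\sum_kr_k=18/1024<1/32$. By interpolation, any binary function on at most $M_k$ points is the restriction of some $\mathrm{Tr}\,P$. This gives (H3).

Since $|B_k|/M_k=2^{-5k}$ for $k\ge6$, we have

$$\frac{d_k\ell_k}{D_k}=\mathcal O(1)\,2^{2s_k-5k(k-1)/2},$$

which is summable. The first assertion now follows from (7) and Theorem 3.4.

Let $G=\mathbf D$, and allot the binary digits to $a_1,b_1,a_2,b_2,\dots$ in this order. Then $F_n=[0,|F_n|)$. We use the notation $A$, $B$, $V$ from the proof of Theorem 3.4.

Let $\kappa_n$ be the dimension of the span of the cells of level at most $n$ contained in $F_n$. There are $|A|$ fibres, so $H(Y_{F_n})\le\kappa_n+|A|$. Each coset of $F_n$ carries its own copy of this span, so $h|F_n|\ge\kappa_n$. The excess entropy of $F_n$ is therefore at most $|A|$.

By subadditivity, the excess entropy of $[0,N)$ is at most $|A|N/|F_n|$ for every power of two $N$ between $|F_n|$ and $|F_{n+1}|$. Both $\log|A|$ and $\log|B|$ equal $n^3/3+\mathcal O(n^2)$. This proves a).

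For b), take $N=|F_n|/2$. The leading digit in $F_n$ belongs to $b_n$. Hence $[0,N)$ consists of $|B|/2$ slices, and $Y_N^\infty$ determines one further slice $Z$. Given $Y_N^\infty$, all slices in $[0,N)$ lie in $Z+V$. The same holds for $Y'$, with an independent slice $Z'$.

Any coupling of the two conditional laws thus has at least $\frac{|B|}2\,\mathrm{dist}(Z+Z',V)$ disagreements. As $Z+Z'$ is uniform, b) follows from (13). $\square$

We end with a version for ordinary time. It shows that on $\mathbf Z$ the implication from the Devroye inequality to the Bernoulli property fails in its quenched form, the form used for random dynamical systems.

**Theorem 4.3.** *Let $\theta$ be uniform in the group of 2-adic integers. There is a binary process $(\widetilde Y_j)_{j\in\mathbf Z}$ such that $(\theta+j,\widetilde Y_j)_{j\in\mathbf Z}$ is stationary and, conditionally on almost every $\theta$, the Devroye inequality holds with a constant independent of $\theta$. There is no representation*

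$$\widetilde Y_j=\Phi\big(\theta+j,(U_{j+i})_{i\in\mathbf Z}\big)$$

*with $\Phi$ measurable and $U$ an i.i.d. sequence independent of $\theta$.*

**Proof.** Almost surely, $\theta+j$ and $\theta$ differ in finitely many digits for every $j$. So $j\mapsto(\theta+j)\oplus\theta$ is an injection of $\mathbf Z$ into $\mathbf D$. Take $Y$ as in Theorem 4.2, independent of $\theta$, and put

$$\widetilde Y_j=Y_{(\theta+j)\oplus\theta}.$$

A shift in time replaces $\theta$ by $\theta+1$ and translates $Y$ by an element of $\mathbf D$ depending only on $\theta$. This gives stationarity. Given $\theta$, the process is a relabelling of $Y$, so it satisfies the Devroye inequality with the same constant.

Suppose that a representation exists. Approximating $\Phi$, we find an integer $R$ and a binary process

$$X'_j=\Phi'(\theta+j,U_{j-R},\dots,U_{j+R})$$

with $\mathbf P(\widetilde Y_0\ne X'_0)\le1/32$. Given $\theta$, this process satisfies the exponential inequality with $C=(2R+1)^2/8$.

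Let $N=|F_n|$, and let $u\in[0,N)$ be the residue of $\theta$ modulo $N$. The interval $[-u,N-u)$ is mapped onto $F_n$. Applying (12) for fixed $\theta$, we see that the expected number of disagreements in this interval is at least $N(1/16-\sqrt{C2^{-n}})$. By stationarity, the same expectation equals

$$\sum_{v,i=0}^{N-1}\mathbf P\big(u=v,\ \widetilde Y_{i-v}\ne X'_{i-v}\big)=\sum_{v,i=0}^{N-1}\mathbf P\big(u=i,\ \widetilde Y_0\ne X'_0\big)\le\frac N{32}.$$

This is a contradiction for large $n$. $\square$
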